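# The Price of Front-door Reduction: Sharp Bounds for the Original Cause via the Super-mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-door reducibility brings a causal graph into the standard front-door form by merging the cause with other variables. The resulting formula gives the effect of the merged super-cause, which can even have the opposite sign to the effect of the original cause. We determine exactly what the reduction implies about the original effect. The worst-case width of the sharp bounds is given by the $\ell_1$ Chebyshev radius of the mediator distributions. Bounds at different treatment levels interact strongly: all can be nearly vacuous while the effect of a randomized treatment is nearly identified. With $d$ levels and $\kappa$ values of the merged descendants, the smallest possible ratio of widths is, up to absolute constants, $1/d$ times the expected gap between the fullest and emptiest of $\kappa$ bins receiving $d$ balls. Finally, a linear-time algorithm finds one mediator set whose bounds, for every distribution, lie inside those of every front-door reduction with the same super-cause.

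## 1 Introduction

The front-door formula of Pearl (1995) recovers the effect of a confounded treatment $S$ on an outcome $Y$ through mediators $M$:

$$p(y\mid do(s))=\sum_m p(m\mid s)\sum_{s'}p(y\mid s',m)\,p(s').\tag{1}$$

Mao and Little (2025) widen its use through *front-door reducibility* (FDR). Given a cause $X$, their algorithm FDR-TID looks for a super-cause $S\ni X$ and a super-mediator $M$ to which (1) applies. When $S\neq\{X\}$, however, the answer concerns $do(s)$, while the question concerned $do(x)$. What does the reduction tell us about the cause we started with?

Consider the following graph, in which $U$ is hidden:

$$X\to K\to M\to Y,\qquad U\to X,\quad U\to K,\quad U\to Y.\tag{2}$$

Its only FDR super-cause is $\{X,K\}$. Suppose $X$ and $K$ are observed to be independent fair bits, and

$$p(M=1\mid x,k)=0.1+0.5x+0.3k,\qquad p(Y=1\mid x,k,m)=0.45+0.1m.$$

Then (1) gives $p(Y=1\mid do(x,k))=0.46+0.05x+0.03k$. Every joint intervention with $x=1$ beats every joint intervention with $x=0$. Nevertheless, the average effect of $X$ can be negative. We will see that its possible values fill the interval $[-0.10,0.20]$. The reduction is still informative, since the natural bounds of Manski (1990) give only $[-0.475,0.525]$.

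Recent work has settled when (1) is valid. Jeong et al. (2022) and Wienöbst et al. (2024) find mediators satisfying Pearl's criterion, and Wu and Robeva (2026) weaken that criterion. Freni et al. (2026) give necessary and sufficient conditions, and van der Zander et al. (2026) give fast algorithms for minimal sets. These results concern interventions on the whole treatment set. Unidentified effects can be bounded by linear or polynomial programming over response types (Balke and Pearl, 1997; Duarte et al., 2024), and Bellot (2026) gives a graphical criterion for the linear case. These programs treat one graph at a time, and do not tell us how wide the bounds are across all graphs with a given reduction, or which reduction to choose. Sums of sharp bounds are known not to be sharp in general (Gabriel et al., 2023; Qi and Xiong, 2026). The sign reversal above resembles the surrogate paradox (Chen et al., 2007).

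We first describe the identified set of the original effect (Theorem 1). We then prove three main results: the exact worst-case width (Theorem 2), the order of the largest possible gain from randomization (Theorem 3), and the existence of a uniformly best super-mediator (Theorem 4). We work under the weaker Wu–Robeva criterion, which includes FDR.

## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG). A *causal model* of $\mathcal G$ is a system of structural equations with independent noises $\varepsilon_v$ on a DAG $\mathcal D$ whose latent projection is $\mathcal G$. Observed variables take finitely many values, and the values of $Y$ lie in $[0,1]$. Capital letters denote variables or sets of variables. The graphs $\mathcal G_{\overline S}$ and $\mathcal G_{\underline S}$ omit the edges into and out of $S$, respectively, and $\perp$ denotes m-separation.

**Definition 1 (Super-mediator).** A set $M$ disjoint from $S\cup\{Y\}$ is a *super-mediator* for $(S,Y)$ if

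$$(S\perp M)_{\mathcal G_{\underline S}}\qquad\text{and}\qquad(S\perp Y\mid M)_{\mathcal G_{\overline S}}.$$

This is the Wu–Robeva criterion in the form used by Freni et al. (2026). By their Corollary 4.11, every set for which (1) is identifying contains a super-mediator. The FDR criterion, recalled in Appendix A, is a special case.

**Lemma 1 (FDR triples).** *If $(S,\{Y\},M)$ satisfies the FDR criterion, then some $M'\subseteq M\cap\mathrm{An}(Y)$ satisfies $(S\cup(M\setminus M')\perp Y\mid M')_{\mathcal G_{\overline S}}$. In particular, $M$ and $M'$ are super-mediators.*

*Proof.* See Appendix B.1. ∎

We split the super-cause as $S=(W,X,K)$, where no member of $W$ descends from $X$. A value $s=(w,x',k')$ is called a *stratum*. We assume $p(s,m)>0$ throughout, and write $\theta_x=E[Y\mid do(x)]$.

## 3 The effect of the original cause

### 3.1 The identified set

A reduction keeps the distribution $p(s,m,y)$ and discards the rest of the graph. The next definition records what can be concluded from this.

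**Definition 2 (Identified set).** Fix $p(s,m,y)$. Consider all ADMGs in which $M$ is a super-mediator for $(S,Y)$ and no member of $W$ descends from $X$. The *identified set* $\Theta_M$ consists of the arrays $(p(y\mid do(x)))_{x,y}$ produced by causal models of these graphs with margin $p$.

**Definition 3 (Coupling).** A *coupling* in stratum $s=(w,x',k')$ is a joint law of variables $(K_x)_x$ and $(Y_m)_m$ such that each $K_x$ is a value of $K$, $K_{x'}=k'$, and $Y_m\sim p(y\mid s,m)$ for every $m$. Its expectation is written $E_s$.

**Theorem 1 (Identified set of the original cause).** *An array belongs to $\Theta_M$ if and only if there is a coupling in each stratum such that, for all $x,y$,*

$$p(y\mid do(x))=\sum_s p(s)\,E_s\Big[\sum_m p(m\mid w,x,K_x)\,\mathbf 1\{Y_m=y\}\Big].\tag{3}$$

*For nonempty $M$, every such array is attained in a graph where $(S,\{Y\},M)$ satisfies the FDR criterion.*

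*Proof.* See Appendix B.2. ∎

Thus $\Theta_M$ is a polytope, and

$$\theta_x=\sum_s p(s)\,E_sV_{s,x},\qquad V_{s,x}=\sum_m p(m\mid w,x,K_x)\,Y_m.\tag{4}$$

Couplings are chosen separately in different strata, so interval widths add over strata with weights $p(s)$. If $x'=x$, then $E_sV_{s,x}=E[Y\mid s]$ is known. For binary $X$, each stratum therefore leaves only one level undetermined, and $(\theta_0,\theta_1)$ ranges over a rectangle. If $K$ is empty, (3) is the covariate-adjusted front-door formula, so only merged descendants of $X$ cause ambiguity.

### 3.2 Width at a single level

Let $\omega_x$ be the length of the interval of possible values of $\theta_x$. Fix a stratum with $x'\ne x$ and a distribution $\lambda$ on the values of $K$. Let $a_m$ be the quantile function of $p(m\mid w,x,K_x)$ when $K_x\sim\lambda$, and let $b_m$ be that of $Y_m$. With $\xi$ uniform on $(0,1)$, put

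$$\psi(\lambda)=\sum_m Ea_m(\xi)\,Eb_m(\xi),$$

$$D^+(\lambda)=\sum_m\mathrm{Cov}\big(a_m(\xi),b_m(\xi)\big),\qquad D^-(\lambda)=-\sum_m\mathrm{Cov}\big(a_m(\xi),b_m(1-\xi)\big).$$

The following computation uses a technique from optimization with given marginals (Meilijson and Nádas, 1979; Chen et al., 2022).

**Proposition 1 (Endpoints).** *The range of $E_sV_{s,x}$ is $[\min_\lambda(\psi-D^-),\ \max_\lambda(\psi+D^+)]$. Both $D^+$ and $D^-$ are nonnegative and concave.*

*Proof.* For fixed $\lambda$, the rearrangement inequality bounds the $m$-th term of $E_sV_{s,x}$ between $E[a_m(\xi)b_m(1-\xi)]$ and $E[a_m(\xi)b_m(\xi)]$. Either bound is attained for all $m$ at once: draw $K_x$, then draw the $Y_m$ independently from the required conditional laws. Taking the $Y_m$ independent of $K_x$ gives $\psi$, so $D^\pm\ge0$. Concavity holds because $\psi$ is linear and mixtures of couplings are couplings. ∎

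**Corollary 1 (Binary case).** *Let $K,M,Y$ take values in $\{0,1\}$. Put $q_k=p(M=1\mid w,x,k)$, $\bar q=(q_0+q_1)/2$ and $\mu_m=E[Y\mid s,m]$. For $x'\neq x$, the endpoints of $E_sV_{s,x}$ are*

$$(1-\bar q)\mu_0+\bar q\mu_1\ \pm\ \tfrac12|q_1-q_0|\,\big(1-|\mu_0+\mu_1-1|\big).$$

*Proof.* We have $V_{s,x}=(1-\bar q)Y_0+\bar qY_1\pm\frac12(q_1-q_0)(Y_1-Y_0)$, with the sign chosen freely by $K_x$. The largest possible value of $P(Y_0\ne Y_1)$ is $1-|\mu_0+\mu_1-1|$. ∎

In the opening example this gives $\theta_0\in[0.40,0.55]$ and $\theta_1\in[0.45,0.60]$, and hence the stated interval.

In general, the width is governed by how far the merged descendants can move the mediator. The right measure of this is the $\ell_1$ Chebyshev radius

$$\rho(w,x)=\min_{c}\ \max_k\ \sum_m\big|p(m\mid w,x,k)-c_m\big|,$$

where $c$ ranges over all real vectors.

**Theorem 2 (Price of reduction).** *For every $p$,*

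$$\omega_x\le\sum_w p(W=w,\,X\ne x)\,\rho(w,x).$$

*For every $p(s,m)$, equality holds when $Y$ is a fair bit independent of $(S,M)$.*

*Proof.* Fix a stratum with $x'\ne x$. Write $q_k=p(\cdot\mid w,x,k)$, and let $c$ attain $\rho=\rho(w,x)$. Then

$$V_{s,x}=\tfrac12+\sum_m c_m\big(Y_m-\tfrac12\big)+\sum_m\big(q_{K_x}(m)-c_m\big)\big(Y_m-\tfrac12\big).$$

The first sum has the same expectation under all couplings. The second has absolute value at most $\rho/2$. This proves the inequality.

Next, $\rho$ is the minimum of $t$ over pairs $(t,c)$ with $t\ge\langle q_k-c,\sigma\rangle$ for all $k$ and all sign vectors $\sigma$. By linear programming duality, there is a random pair $(K_x,\sigma)$ with $E\sigma=0$ and $E\langle q_{K_x},\sigma\rangle=\rho$. Each of the choices $Y_m=(1+\sigma_m)/2$ and $Y_m=(1-\sigma_m)/2$ makes every $Y_m$ a fair bit. They give $E_sV_{s,x}=(1\pm\rho)/2$. ∎

The natural bounds have width $p(X\neq x)$. Taking $c_m=\min_kq_k(m)$ gives $\rho\le1-\sum_m\min_kq_k(m)<1$, so the reduction always improves on them. For binary $K$, $\rho$ is the total variation distance between the two mediator distributions.

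**Corollary 2 (Point identification).** *Suppose $X$ and $Y$ each take at least two values and $p(s,m,y)>0$. Then $\omega_x=0$ if and only if $p(m\mid w,x,k)$ does not depend on $k$.*

*Proof.* Sufficiency follows from Theorem 2. If some $p(m\mid w,x,k)$ depends on $k$, take a stratum with this $w$ and $x'\ne x$, and take $\lambda$ uniform. Then $a_m$ and $b_m$ are nondecreasing and nonconstant, so $D^+(\lambda)>0$. ∎

### 3.3 Width under randomization

Let $J$ be a set of $d$ treatment levels. Assigning a level uniformly from $J$ gives the mean outcome $d^{-1}\sum_{x\in J}\theta_x$. Let $\omega_J$ be the width of its identified interval.

For the natural bounds, this width is simply the average of the individual widths. Here it can be much smaller, because the same variables $Y_m$ in (4) must serve every level. To say how much smaller, throw $d$ balls independently and uniformly into $\kappa$ bins, and define

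$$\beta(d,\kappa)=\frac1d\,E[\text{largest load}-\text{smallest load}].$$

**Theorem 3 (Gain from randomization).** *Let $K$ have $\kappa\ge2$ joint values.*

1. *For every $p$ and every set $J$ of $d$ levels,*
$$\omega_J\ \ge\ \frac{\beta(d,\kappa)}{19}\cdot\frac1d\sum_{x\in J}\omega_x.$$
2. *For all $d\ge 1$, $\kappa\ge2$ and $\epsilon\in(0,1)$, there are $p$ and $J$, with $|J|=d$ and $Y$ binary, such that*
$$\omega_x\ge(1-\epsilon)^2\ \text{ for all }x\in J,\qquad \omega_J\le\frac e{e-1}\,\beta(d,\kappa).$$

*Proof.* See Appendix B.3. ∎

The infimum of the ratio of $\omega_J$ to the average individual width therefore lies between $\beta/19$ and $1.59\beta$, for all $d$ and $\kappa$. Three regimes illustrate this:

- For binary $K$, $\beta(d,2)\sim\sqrt{2/(\pi d)}$.
- For $\kappa=d$, $\beta\sim\ln d/(d\ln\ln d)$ (Gonnet, 1981).
- For fixed $d$ and $\kappa\to\infty$, $\beta\to1/d$.

If $Y$ denotes harm in the construction for part 2, any fixed treatment might harm almost everyone. Yet the randomized treatment has risk at most $1/\kappa+1.59\beta$ in every compatible model.

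## 4 Optimal super-mediator identification algorithm

A super-cause often has several super-mediators. They all give the same value in (1), but they give different sets $\Theta_M$. Algorithm 1 chooses among them using the graph alone.

> **Algorithm 1: Optimal super-mediator identification**
>
> **Input:** an ADMG $\mathcal G$, a super-cause $S$ and an outcome $Y$.
>
> 1. Let $I=\{v\notin S\cup\{Y\}:(v\perp S)_{\mathcal G_{\underline S}}\}$.
> 2. Let $I_Y=I\cap\mathrm{An}(Y)$.
> 3. If $(S\not\perp Y\mid I_Y)_{\mathcal G_{\overline S}}$, return FAIL.
> 4. Return $O=\{v\in I_Y:(v\not\perp Y\mid I_Y\setminus\{v\})_{\mathcal G_{\overline S}}\}$.

Lines 1–3 are the procedure of van der Zander et al. (2026, Theorem 9). It runs in linear time and fails exactly when no super-mediator exists. Line 4 takes one Bayes-ball search from $Y$ (Shachter, 1998), so the total time is linear.

The set $O$ is the separator nearest to $Y$. Smucler et al. (2022) use such separators to minimize the variance of back-door estimators. The two separations in the next lemma also appear in the variance comparisons of Henckel et al. (2022). We show that they order identified sets.

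In this section, $p$ comes from a causal model of $\mathcal G$ and has a positive margin on $S\cup I$.

**Lemma 2 (Comparison of super-mediators).** *Let $M$ and $N$ be super-mediators for $(S,Y)$. If $N\setminus M\perp S\mid M$ and $M\setminus N\perp Y\mid N$ in $\mathcal G_{\overline S}$, then $\Theta_N\subseteq\Theta_M$.*

*Proof.* See Appendix B.4. ∎

**Theorem 4 (Optimality).** *Suppose a super-mediator exists. Then $O$ is a super-mediator, and for every $p$ we have $\Theta_O\subseteq\Theta_M$ whenever*

1. *$M$ is a super-mediator contained in $\mathrm{An}(Y)$, or*
2. *$(S,\{Y\},M)$ satisfies the FDR criterion.*

*Proof.* No member of $I$ is an ancestor of $S$, so the members of $I_Y$ remain ancestors of $Y$ in $\mathcal D_{\overline S}$. Work in the moral graph of the ancestors of $S\cup\{Y\}$ in $\mathcal D_{\overline S}$. Let $\Gamma$ be the component of $Y$ after deleting $I_Y$. By line 3, $\Gamma$ avoids $S$. By line 4, $O$ is exactly the set of neighbours of $\Gamma$. Hence $O$ separates $Y$ from $S\cup(I_Y\setminus O)$, and it is a super-mediator.

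In case 1, $M\subseteq I_Y$, so $M\setminus O\perp Y\mid O$. Each node of $O\setminus M$ is joined to $Y$ through $\Gamma$, which avoids $M$. Since $M$ separates $S$ from $Y$, it also separates $S$ from $O\setminus M$. Lemma 2 gives $\Theta_O\subseteq\Theta_M$.

In case 2, take $M'$ from Lemma 1. Lemma 2 gives $\Theta_{M'}\subseteq\Theta_M$, and case 1 gives $\Theta_O\subseteq\Theta_{M'}$. ∎

The inclusion is between whole identified sets. The same $O$ is therefore best for every level, contrast and randomized treatment.

To illustrate, replace $M$ in (2) by a chain $M_1\to M_2$, and add an observed cause $Z\to Y$. For $S=\{X,K\}$, the algorithm finds $I_Y=\{M_1,M_2,Z\}$ and returns $O=\{M_2,Z\}$. This set lies outside the search region of FDR-TID, because $Z$ does not descend from $S$.

Let $X,K,Z$ be independent fair bits. Let $M_1,M_2,Y$ be copies of $K,M_1,Z$, flipped independently with probabilities $0.1$, $0.25$, $0.1$. Equation (4) gives the widths in Table 1.

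| Super-mediator | $\omega_x$ |
|---|---|
| $\{M_1\}$ or $\{M_1,M_2\}$ | 0.40 |
| $\{M_2\}$ | 0.20 |
| $\{M_1,Z\}$ or $\{M_1,M_2,Z\}$ | 0.08 |
| $O=\{M_2,Z\}$ | 0.04 |

*Table 1: Six reductions that identify the same joint effect.*

In some graphs the discarded structure gives still tighter bounds. For the following class, the optimal reduction loses nothing.

**Corollary 3 (Sharpness in the original graph).** *Suppose $S\cup\{Y\}$ is a C-component whose nodes are pairwise joined by bidirected edges. Suppose also that all parents of $S$ lie in $S$, that $X$ is a parent of every member of $K$, and that $Y$ has no children and no parent in $S$. Then $\Theta_O$ is the identified set given $\mathcal G$ and the distribution of all observed variables.*

*Proof.* Here $I$ contains every observed node outside $S\cup\{Y\}$, and $O=\mathrm{Pa}(Y)$. The observed law factorizes as $p(s)p(i\mid s)p(y\mid s,o)$. In a model generating this law, replace the equations of $S\cup\{Y\}$ by those constructed in Appendix B.2 for any couplings for $O$. The latent projection and the three factors are unchanged, and the new model attains (3). ∎

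### Examples without an optimum

**Non-ancestors.** The restriction in case 1 of Theorem 4 is needed. Add to (2) the paths $K\to N_0\to N_1\leftrightarrow Y$ and $N_0\leftrightarrow N_2\leftrightarrow Y$. The super-mediators for $S=\{X,K\}$ are $\{M\}$, $\{M,N_0\}$, $\{M,N_0,N_1\}$ and $\{M,N_2\}$.

Let $X,K,N_0,N_1,N_2$ be independent fair bits, let $M$ be a noisy copy of $K$, and let $Y=N_i$ through their hidden cause, with $i=1$ or $2$. A set containing $N_i$ has width zero. Every other set has positive width by Theorem 2. No super-mediator contains both $N_1$ and $N_2$, so none is uniformly best.

**Super-causes.** There need not be a best super-cause. Take $X\to K_1\to M_1\to K_2\to M_2\to Y$, with a hidden common cause of $X,K_1,K_2,Y$. A reduction either has $S=\{X,K_1\}$ and mediator $M_1$, or has $K_2\in S$ and mediator $M_2$.

Let $X,K_1,K_2,Y$ be independent fair bits. Let one $M_i$ be a noisy copy of $K_i$, and let the other be an independent fair bit. By Theorem 2, exactly the reductions using the latter mediator have width zero.

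## 5 Conclusion

Merging descendants of the cause into a super-cause changes the estimand, and we have described exactly what remains known about the original one. The worst-case loss is a Chebyshev radius. The largest gain from randomization follows a balls-into-bins law. For a given super-cause, one mediator set found in linear time is at least as informative as every FDR triple.

The results assume finite state spaces. The best constants in Theorem 3 remain open, as does a full characterization of the graphs for which the conclusion of Corollary 3 holds.

## A Fundamental concepts

**Definition 4 (FDR criterion; Mao and Little, 2025).** Disjoint nonempty sets $(S,\{Y\},M)$ satisfy the FDR criterion if:

- **FDR1.** Every directed path from $S$ to $Y$ meets $M$.
- **FDR2.** $S\perp M$ in $\mathcal G_{\underline S}$.
- **FDR3.** For each $M_i\in M$, we have $Y\perp M_i\mid S\cup(M\setminus\{M_i\})$ in $\mathcal G_{\overline S\,\underline{M_i}}$.

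We use three standard facts.

1. Among observed nodes, m-separation in $\mathcal G$ agrees with d-separation in $\mathcal D$. This remains true after deleting the edges into or out of observed nodes.
2. D-separation is equivalent to separation in the moral graph of the ancestors of the sets involved (Lauritzen et al., 1990).
3. Multinomial counts $N_1,\dots,N_\kappa$ satisfy $P(N_j\le t\text{ for all }j)\le\prod_jP(N_j\le t)$. The same inequality holds for the events $N_j\ge t$ (Joag-Dev and Proschan, 1983).

## B Proofs

### B.1 Proof for Lemma 1: FDR triples

In $\mathcal D$, let $A$ be the set of nodes with a directed path to $M$ avoiding $S$. Let $C$ be the set of nodes with a directed path to $Y$ avoiding $M$. Paths of length zero count. FDR1 gives $C\cap S=\emptyset$.

Suppose $v\in A\cap C$. Take a directed path from $v$ to $M$ avoiding $S$, stopped at its first node $M_i\in M$. Take also a directed path from $v$ to $Y$ inside $C$. Their parts after the last common node form a collider-free path between $M_i$ and $Y$. It points into $M_i$ and avoids $S\cup(M\setminus\{M_i\})$, contradicting FDR3. Hence $A\cap C=\emptyset$.

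Let $M'=M\cap\mathrm{Pa}(C)$. In $\mathcal D_{\overline S}$, the ancestors of $S\cup M\cup\{Y\}$ are $S\cup A\cup C$. Parents of $A$ lie in $A\cup S$, and parents of $C$ lie in $C\cup M'$. In the moral graph, all outside neighbours of $C$ therefore lie in $M'$. This is the claimed separation. It implies both $S\perp Y\mid M'$ and $S\perp Y\mid M$, and FDR2 supplies the other condition of Definition 1. ∎

### B.2 Proof for Theorem 1: Identified set of the original cause

Fix a causal model, and define $I$ as in Algorithm 1. Every super-mediator lies in $I$. Let $K_x$ be the value of $K$ under $do(x)$, and put $T=(S,(K_x)_x)$. This is a finite-valued function of the noises of $\mathrm{An}_{\mathcal D}(S)$.

Draw $\tilde S$ uniformly and independently of all noises. A tilde on any other variable denotes its value under $do(S=\tilde S)$, computed with the same noises.

**Lemma 3.** *(a) $T$ is independent of $(\tilde S,\tilde I)$. (b) If $Z_1,Z_2\subseteq S\cup I$ and $(Z_1\perp Y\mid Z_2)_{\mathcal G_{\overline S}}$, then $\tilde Z_1$ and $\tilde Y$ are independent given $(\tilde Z_2,T)$.*

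*Proof.* No $v\in\mathrm{An}_{\mathcal D}(S)\setminus S$ is an ancestor of $S\cup I$ in $\mathcal D_{\overline S}$. Indeed, $S$ has no parents in that graph. A directed path from $v$ to $I$ there would avoid $S$, making $v$ a common ancestor of $S$ and $I$ in $\mathcal D_{\underline S}$. Thus $T$ and $(\tilde S,\tilde I)$ depend on disjoint sources of randomness, which proves (a).

For (b), add to $\mathcal D_{\overline S}$ the node $T$ and the noise nodes $\varepsilon_v$ for $v\in\mathrm{An}_{\mathcal D}(S)$. Draw the edges $\varepsilon_v\to T$, and also $\varepsilon_v\to v$ when $v\notin S$. The joint law of the tilded variables, these noises and $T$ is Markov to this DAG. Suppose a path from $Z_1$ to $Y$ is open given $Z_2\cup\{T\}$.

If the path avoids $T$, it also avoids the noise nodes. None of its nodes is then an ancestor of $T$, so it is open given $Z_2$ in $\mathcal D_{\overline S}$. This is a contradiction.

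Otherwise, follow the path from $T$ towards $Z_1$. It begins $T\leftarrow\varepsilon_v\to v$ and continues along directed edges to a collider or to its endpoint. Hence $v$ is an ancestor of $Z_1\cup Z_2$ in $\mathcal D_{\overline S}$, which we have excluded. ∎

*Necessity.* Define

$$q(m\mid s)=P(\tilde M=m\mid\tilde S=s),\qquad r_\tau(y\mid m)=P(\tilde Y=y\mid\tilde M=m,T=\tau).$$

Lemma 3 with $Z_1=S$ and $Z_2=M$ gives

$$P(\tilde M=m,\tilde Y=y\mid T=\tau,\tilde S=\tilde s)=q(m\mid\tilde s)\,r_\tau(y\mid m).\tag{5}$$

First take $\tilde s$ to be the natural value $s$ recorded in $\tau$. The tilded variables then equal the observed ones. Averaging over $\tau$ given $S=s$ yields

$$q(m\mid s)=p(m\mid s),\qquad p(y\mid s,m)=\sum_\tau P(\tau\mid s)\,r_\tau(y\mid m).\tag{6}$$

Draw $T$ given $S=s$, and then draw the $Y_m\sim r_T(\cdot\mid m)$ independently. Consistency gives $K_{x'}=k'$, so by (6) this is a coupling.

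Now take $\tilde s=(w,x,K_x)$. This is the value of $S$ under $do(x)$, so $\tilde Y$ equals the value of $Y$ under $do(x)$. Summing (5) over $m$ and averaging over $\tau$ gives (3).

*Sufficiency.* Given couplings, let $U$ consist of a stratum $(w,x',k')\sim p(s)$ together with a draw from its coupling. Set $W=w$, $X=x'$ and $K=K_X$. Generate $M$ from $p(m\mid S)$, one component at a time, using fresh noise. Set $Y=Y_M$. This model has margin $p$, and its interventional laws are (3).

Its edges are $U\to S$, $U\to Y$, $X\to K$, $S\to M$, $M\to Y$, and edges within $M$. No member of $W$ descends from $X$, and FDR1 is clear. Once the edges out of $S$ are deleted, every path from $S$ to $M$ has the collider $Y$, which gives FDR2. In the graph of FDR3, $U$ is adjacent only to $Y$. A path from $M_i$ must therefore enter $Y$ from some other $M_j$, which is a conditioned non-collider. This gives FDR3. ∎

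### B.3 Proof for Theorem 3: Gain from randomization

*Part 1.* It suffices to work in one stratum $s=(w,x',k')$. Let $J'=J\setminus\{x'\}$, and let $\Omega$ be the width of the range of $\sum_{x\in J'}E_sV_{s,x}$. In all couplings below, set $K_x=k'$ for $x\notin J'$.

For $x\in J'$, let $\lambda_x^+$ and $\lambda_x^-$ attain the two endpoints in Proposition 1. The individual widths sum to $\alpha_1+\alpha_2$, where

$$\alpha_1=\sum_{x\in J'}\big[\psi_x(\lambda_x^+)-\psi_x(\lambda_x^-)\big],\qquad \alpha_2=\sum_{x\in J'}\big[D_x^+(\lambda_x^+)+D_x^-(\lambda_x^-)\big].$$

Taking all variables independent, first with $K_x\sim\lambda_x^+$ and then with $K_x\sim\lambda_x^-$, shows that $\alpha_1\le\Omega$. To bound $\alpha_2$, we adapt the plurality encoding of classical random access codes (Ambainis et al., 2015).

**Step 1: equal atoms.** Put $n=3\kappa$. The integers $\lceil\kappa\max(\lambda_x^+(k),\lambda_x^-(k))\rceil$ sum over $k$ to at most $n$. Hence some map $g_x$ sends the uniform law on $[n]$ to a law $\lambda_x$ satisfying both $\lambda_x\ge\lambda_x^+/3$ and $\lambda_x\ge\lambda_x^-/3$. Concavity and nonnegativity of $D_x^\pm$ give

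$$\sum_{x\in J'}\big[D_x^+(\lambda_x)+D_x^-(\lambda_x)\big]\ge\alpha_2/3.\tag{7}$$

Let $(R_x)_{x\in J}$ be independent and uniform on $[n]$, and set $K_x=g_x(R_x)$ for $x\in J'$.

**Step 2: ranks as balls.** For each $m$ and $x\in J'$, relabel $R_x$ by a permutation of $[n]$ to obtain $R_{x,m}$ such that

$$p(m\mid w,x,K_x)=z_{x,m}(R_{x,m}),\qquad z_{x,m}\text{ nondecreasing}.$$

If $x'\in J$, put $R_{x',m}=R_{x'}$. For fixed $m$, the $R_{x,m}$ are $d$ independent uniform balls in $n$ bins. Let $H_m$ be the fullest bin for every $m$, or else the emptiest bin for every $m$, with ties broken uniformly.

By symmetry of bins and of balls, $H_m$ is uniform and

$$P(R_{x,m}=i\mid H_m=j)=\frac{1-\gamma}n+\gamma\mathbf 1\{i=j\},\qquad\gamma=\frac{E[\text{load of }H_m]/d-1/n}{1-1/n}.$$

The values of $\gamma$ for the two rules differ by at least $\beta(d,n)$. Merging bins in groups of three at most triples the gap between the largest and smallest load, so $\beta(d,n)\ge\beta(d,\kappa)/3$. We may therefore fix a rule with $|\gamma|\ge\beta(d,\kappa)/6$.

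**Step 3: outcomes.** Let $\zeta$ be an independent uniform variable on $(0,1)$, and put $\xi_m=(H_m-\zeta)/n$. Then $\xi_m$ is uniform on $(0,1)$. Both $Y_m=b_m(\xi_m)$ and $Y_m=b_m(1-\xi_m)$ define couplings. In either case, conditioning on $H_m$ gives

$$\mathrm{Cov}\big(z_{x,m}(R_{x,m}),Y_m\big)=\gamma\,\mathrm{Cov}\big(z_{x,m}(H_m),Y_m\big).$$

Since $z_{x,m}$ is nondecreasing, $z_{x,m}(H_m)$ is the quantile function of $p(m\mid w,x,K_x)$ evaluated at $\xi_m$. For all $x\in J'$ simultaneously, the two couplings thus give

$$E_sV_{s,x}=\psi_x(\lambda_x)+\gamma D_x^+(\lambda_x)\quad\text{and}\quad E_sV_{s,x}=\psi_x(\lambda_x)-\gamma D_x^-(\lambda_x).$$

By (7), $\Omega\ge|\gamma|\alpha_2/3\ge\beta(d,\kappa)\alpha_2/18$. Since $\beta\le1$, we obtain $\alpha_1+\alpha_2\le19\,\Omega/\beta(d,\kappa)$. Averaging over strata and dividing by $d$ proves part 1.

*Part 2.* Let $W$ be empty and $J=\{1,\dots,d\}$. Let $X$ equal $0$ with probability $1-\epsilon$, and be uniform on $J$ otherwise. Let $K$ be independent of $X$ and uniform on $\mathbb Z_\kappa$. The mediator takes values in $\mathbb Z_\kappa^d$. It is uniform when $X=0$, and for $x\in J$,

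$$p(m\mid x,k)=\kappa^{-d}\big[\epsilon+(1-\epsilon)\kappa\,\mathbf 1\{m_x=k\}\big].$$

Let $Y$ be Bernoulli$(1/\kappa)$ and independent of $(S,M)$.

Fix $x\in J$ and a stratum with $x'=0$, and take $K_x$ uniform. The choices $Y_m=\mathbf 1\{m_x=K_x\}$ and $Y_m=\mathbf 1\{m_x=K_x+1\}$ are both couplings. Their values of $E_sV_{s,x}$ differ by $1-\epsilon$. Hence $\omega_x\ge(1-\epsilon)^2$.

Now take any coupling in any stratum. Draw $m$ uniformly and independently, and put $N=\#\{x\in J:m_x=K_x\}$ and $Y'=Y_m$. Then $N$ is Binomial$(d,1/\kappa)$, $Y'$ is Bernoulli$(1/\kappa)$, and

$$\sum_{x\in J}E_sV_{s,x}=\frac d\kappa+(1-\epsilon)\,\kappa\,E\big[(N-d/\kappa)Y'\big].\tag{8}$$

Let $N_1,\dots,N_\kappa$ be the loads of $d$ balls in $\kappa$ bins, and put $u(t)=P(N-d/\kappa>t)$. Fact 3 of Appendix A gives

$$P\big(\max_jN_j-d/\kappa>t\big)\ge1-(1-u(t))^\kappa\ge(1-e^{-1})\min\{1,\kappa u(t)\}.$$

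Since $\max_jN_j\ge d/\kappa$, integration yields

$$\kappa E\big[(N-d/\kappa)Y'\big]\le\int_0^\infty\min\{1,\kappa u(t)\}\,dt\le\frac e{e-1}E\big[\max_jN_j-d/\kappa\big].$$

The same argument for the lower tail gives

$$\kappa E\big[(d/\kappa-N)Y'\big]\le\frac e{e-1}E\big[d/\kappa-\min_jN_j\big].$$

So (8) lies in a fixed interval of length $\frac e{e-1}\,d\,\beta(d,\kappa)$. Averaging over strata and dividing by $d$ proves part 2. ∎

### B.4 Proof for Lemma 2: Comparison of super-mediators

Use the notation of Appendix B.2, and put $L(n\mid m)=P(\tilde N=n\mid\tilde M=m)$. The first separation and (6) give

$$p(n\mid s)=\sum_m p(m\mid s)\,L(n\mid m).\tag{9}$$

By Lemma 3(a), $L$ is unchanged by conditioning on $T$. The second separation and Lemma 3(b) then give $r^M_\tau(y\mid m)=\sum_nL(n\mid m)\,r^N_\tau(y\mid n)$. Averaging as in (6),

$$p(y\mid s,m)=\sum_nL(n\mid m)\,p(y\mid s,n).\tag{10}$$

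Take any coupling $((K_x)_x,(Y_n)_n)$ for $N$. Independently draw $n(m)\sim L(\cdot\mid m)$ for each $m$, and set $Y'_m=Y_{n(m)}$. By (10), $((K_x)_x,(Y'_m)_m)$ is a coupling for $M$. By (9), it gives the same value in (3) for all $x$ and $y$. Theorem 1 now yields $\Theta_N\subseteq\Theta_M$. ∎
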